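# Optimal Classification with Multivariate Losses and Dependent Labels in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate losses such as the Jaccard loss are standard in retrieval, multilabel learning and segmentation. For independent binary labels, their expectation is minimized by sorting the marginals. For dependent labels, minimizing it is NP-hard. We show that this hardness does not survive a small random perturbation.

Take any joint distribution of $n$ labels over a fixed number of classes. With a fixed probability $\varepsilon>0$, replace each label by a draw from its own randomly chosen class distribution. Suppose the loss meets a smoothness and strict monotonicity condition, as Jaccard, G-mean, H-mean, mean IoU and macro-$F_1$ do. From samples alone, in polynomial time and with high probability, we find the *exact* optimal prediction for the perturbed distribution, except that one constant prediction may be mistaken for another.

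The result rests on a bound for every distribution and every globally smooth loss: a noisy annealing procedure returns the optimum with probability $e^{-O(1+H)}$, where $H$ is a soft count of near ties. The bound also gives worst-case polynomial time for smooth, strongly concave losses and explicitly listed distributions. Under the randomized Exponential Time Hypothesis, the exponents in these last two results are optimal up to constant factors.

## 1. Introduction

Losses computed from a whole confusion matrix are the usual yardsticks when classes are imbalanced or outputs are sets. Given a probabilistic model of $n$ labels, the decision-theoretic task is to find the prediction of least expected loss. Natarajan et al. (2016), extending Lewis (1995), solved this task for independent binary labels. If the loss decreases in true positives (*TP monotonicity*), an optimal prediction selects the items with the largest marginals, and it can be found in cubic time.

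Tags of a document and pixels of an image are not independent, and much less is known for dependent labels. The $F$-measure can still be optimized exactly (Dembczyński et al., 2011), because it is linear in true positives once the numbers of predicted and actual positives are fixed. The Jaccard loss is not linear in this sense. Its minimization is NP-hard (Chierichetti et al., 2010), and its exactly calibrated convex surrogates need exponential dimension (Zhang, 2026). One might conclude that exact prediction under general dependence is confined to the linear case.

In this paper, we show that it is not.

- For every globally smooth loss and every distribution, one annealing procedure finds the optimum with probability $e^{-O(1+H)}$. Here $H$ counts the items on which the optimum is nearly indifferent (Theorem 1).
- For the *regular* losses of Definition 3, a fixed number of classes and any fixed amount of random label noise, $H=O(\log n)$ with high probability, whatever the dependence. Polynomially many samples and operations then give the exact optimum of the noisy distribution, up to confusion between constant predictions (Theorem 2). All seven losses tabulated by Natarajan et al. are regular.
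- For smooth, strongly concave losses and a fixed number of classes, $H=O(\log n)$ for every distribution, with no noise (Theorem 3).

Theorem 4 gives conditional lower bounds. TP monotonicity has a new role here. It no longer fixes the order of the items, but it makes near ties unstable under noise.

**Related Work:** Waegeman et al. (2014) study the regret of various prediction rules under dependence. Dembczyński et al. (2017) and Dai and Li (2023) give algorithms under independence. Wang and Dai (2026) treat a spatially local dependence model through a moment approximation. For general distributions, Chierichetti et al. (2010) give an approximation scheme for the Jaccard loss, and Zhang (2026) gives approximately consistent surrogates. These guarantees for dependent labels are approximate, whereas ours concern the exact optimum.

Several of our tools have precedents. Smoothed analysis is due to Spielman and Teng (2004). Our analysis of ties descends from the isolation lemma of Mulmuley et al. (1987) and its developments by Beier and Vöcking (2006) and Röglin and Teng (2009). Those arguments perturb linear objectives, while expected loss is nonlinear in both the prediction and the perturbation. Our algorithm adds two Gaussian perturbations to deterministic annealing (Rose, 1998). Its guarantee has the form of the satisfiability coding lemma (Paturi et al., 1997), and its proof uses Gaussian shifts as in the dual Sudakov inequality (Ledoux and Talagrand, 1991). Guessing a coarse description of the optimum is familiar from dense approximation schemes (Arora et al., 1999), as is settling clear-cut variables first (Karpinski and Schudy, 2009).

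## 2. Multivariate Loss Minimization

Fix an instance, and let $\mathbb P$ be the conditional distribution of its labels $\mathbf Y\in[K]^n$, where $n,K\ge2$. For a prediction $\mathbf s$ and labels $\mathbf y$, define $u,v,p\in\mathbb R^K$ by

$$u_a=\tfrac1n\#\{i:s_i=y_i=a\},\qquad v_a=\tfrac1n\#\{i:s_i=a\},\qquad p_a=\tfrac1n\#\{i:y_i=a\}.$$

We consider losses $L(\mathbf s,\mathbf y)=\Phi(u,v,p)$. A prediction is *optimal* if it minimizes the risk

$$R(\mathbf s)=\mathbf E_{\mathbf Y\sim\mathbb P}\,L(\mathbf s,\mathbf Y).$$

A triple $(u,v,p)$ is *feasible* if it consists of the diagonal, row sums and column sums of a nonnegative $K\times K$ matrix with total one. A prediction is *constant* if it gives every item the same class. We call $\Phi$ *strictly TP monotonic* on a set if $\partial\Phi/\partial u_a<0$ there for every $a$.

- In **binary and multilabel classification**, $K=2$ and we name the classes $0$ and $1$. Every confusion-matrix loss is a function of $(u_1,v_1,p_1)$. If its derivative in $u_1$ is negative, substituting $(u_1+u_0-1+v_1+p_1)/2$ for $u_1$ makes it strictly TP monotonic without changing the loss.
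- In **multiclass classification and segmentation**, the items are test points or pixels. Typical losses are mean IoU and macro-$F_1$.

We charge unit cost for real arithmetic, elementary functions, Gaussian draws, and evaluations of the loss and its gradient.

### 2.1. Conditional independence

The following result is our starting point.

**Theorem (Natarajan et al., 2016).** *Let $K=2$, let the labels be independent, and let the loss be strictly decreasing in $u_1$ for fixed $v_1,p_1$. In every optimal prediction, each selected item has a marginal probability at least as large as each unselected item.*

We assume nothing about the dependence between labels, and impose smoothness on the loss instead.

### 2.2. Smooth losses and near ties

**Definition 1 (Smoothness).** *The loss is $A$-smooth if $\Phi$ is $C^2$ on $\mathbb R^{3K}$ and its gradient and Hessian have Euclidean and operator norm at most $A$, respectively. We put $\gamma=4A/n^2$.*

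Only the triples that can occur matter. Any function that is $C^2$ near a compact set containing them qualifies after multiplication by a smooth cutoff.

Let $\mathbf s^{i\to a}$ be $\mathbf s$ with its $i$th entry changed to $a$, and write $x^+=\max(x,0)$.

**Definition 2 (Near-Tie Count).** *The gaps and the near-tie count of $\mathbf s$ are*

$$\Delta_{ia}(\mathbf s)=R(\mathbf s^{i\to a})-R(\mathbf s),\qquad H(\mathbf s)=\sum_i\sum_{a\ne s_i}\frac{\gamma}{\gamma+\Delta_{ia}(\mathbf s)^+}.$$

Always $H\le n(K-1)$. Gaps are $O(1/n)$, so evenly spread gaps give a harmonic sum of order $\log n$.

### 2.3. Perturbed distributions

Let $\Xi$ be the set of probability vectors on $[K]$ whose entries are all at least $1/(2K)$. Fix $\varepsilon\in(0,1]$ and $\xi=(\xi_1,\dots,\xi_n)\in\Xi^n$. To sample from $\mathbb P_\xi$, first draw labels from $\mathbb P$. Then, independently for each $i$, replace the $i$th label with probability $\varepsilon$ by a draw from $\xi_i$.

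In our model $\mathbb P$ is arbitrary, and $\xi$ is drawn once, uniformly from $\Xi^n$. The goal is to minimize the risk under $\mathbb P_\xi$. The perturbation keeps the dependence: covariances between class indicators of distinct items are just multiplied by $(1-\varepsilon)^2$.

Common losses have singularities where a denominator vanishes. The next definition requires good behavior only in the region to which the noise confines the confusion matrix.

**Definition 3 (Regularity).** *Fix $K$ and $\varepsilon$. A bounded loss is regular if there is a closed set $\mathcal V$ of probability vectors with two properties.*

1. *For all large $n$, all $\mathbb P$ and all $\xi$, every prediction with $\mathbb P_\xi$-risk within $1/n$ of the optimum has $v\in\mathcal V$.*
2. *$\Phi$ is $C^2$ and strictly TP monotonic on a neighborhood of $\mathcal C$. Here $\mathcal C$ is the compact set of triples of matrices $(v_aq_{ab})$, where $v\in\mathcal V$ and each $(q_{ab})_b$ is a probability vector with entries at least $\varepsilon/(2K)$.*

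Property 1 is automatic when $\mathcal V$ is the whole simplex.

## 3. Main Results

We begin with the form that the ranking principle takes under dependence. All proofs are in the Appendix.

**Proposition 1.** *Let the loss be $A$-smooth, fix $\mathbf s$, and let $X$ be the triple of $(\mathbf s,\mathbf Y)$. Define the scores*

$$h_{ia}=-\tfrac1n\,\mathbf E\big[\partial_{u_a}\Phi(X)\,\mathbf 1\{Y_i=a\}+\partial_{v_a}\Phi(X)\big].$$

*Then $|\Delta_{ia}(\mathbf s)-(h_{i,s_i}-h_{ia})|\le\gamma/2$. In particular, an optimal prediction gives every item a class whose score is within $\gamma/2$ of the largest.*

For a TP monotonic loss, the scores are reweighted marginals minus class thresholds. The weights depend on the unknown prediction, so the proposition is only a fixed-point condition. Our first theorem bounds the cost of finding any given solution of it.

**Theorem 1 (Arbitrary Distributions).** *Let the loss be $A$-smooth and let $\mathbb P$ be arbitrary. Suppose all gaps of $\mathbf s$ are at least $-\gamma/2$, as they are when $\mathbf s$ is optimal. Draw $m\ge2n^2\ln(nK/\delta)$ independent samples from $\mathbb P$. With probability at least $1-\delta$ over the samples, each run of Algorithm 1 returns $\mathbf s$ with probability at least*

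$$\exp\big(-\tfrac12-74H(\mathbf s)\big).$$

*A run takes $O(Kmn\log n)$ operations.*

The algorithm does not need to know $H$. Since it succeeds with probability $n^{-O(1)}$ when $H=O(\log n)$, it remains to find out when this bound holds.

**Theorem 2 (Perturbed Distributions).** *Fix $K$, $\varepsilon$, $r\ge1$ and a regular loss. There are a constant $C$ and an algorithm with the following property for all large $n$ and every $\mathbb P$. The algorithm uses $\lceil n^{2r+10}/\varepsilon^2\rceil$ samples from $\mathbb P_\xi$ and at most $n^{Cr/\varepsilon}$ operations. With probability at least $1-n^{-r}$ over $\xi$, the samples and its own randomness, one of the following holds:*

- *its output is optimal for $\mathbb P_\xi$;*
- *its output and an optimal prediction are both constant, and their risks differ by at most $n^{-r-4}$.*

*If $\Phi$ is $C^2$ and strictly TP monotonic on a neighborhood of all feasible triples, neither $C$ nor the required size of $n$ depends on $\varepsilon$.*

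The algorithm knows neither $\mathbb P$ nor $\xi$, so any generative model of the labels may serve as $\mathbb P$. The second alternative can be eliminated whenever the risks of the $K$ constant predictions can be compared exactly.

For some losses, optimality itself rules out an accumulation of near ties. Moving a block of predictions from class $a$ to class $b$ moves $(u,v)$ in a direction

$$(\beta e_b-\alpha e_a,\ e_b-e_a),\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le1. \tag{1}$$

Call the loss *$\kappa$-concave* if, at every feasible triple, its second derivative in each such direction with $a\ne b$ is at most $-\kappa$.

**Theorem 3 (Concave Losses).** *Let the loss be $A$-smooth and $\kappa$-concave, with $\kappa>0$. For every $\mathbb P$, every optimal prediction satisfies*

$$H\le 8K^2(A/\kappa)(1+\ln n).$$

*If $\mathbb P$ is given by listing its support and probabilities, an optimal prediction can be found with probability at least $2/3$ in time $n^{O(K^2A/\kappa)}$ times a polynomial in the input size.*

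Thus, for fixed $K$, any smooth loss that is concave in $(u,v)$ becomes tractable once an arbitrarily small fixed multiple of $\|v\|^2$ is subtracted. Without that term the problem can be NP-hard (Theorem 4).

### 3.1. Losses Covered

**Proposition 2.** *For every fixed $K$ and $\varepsilon$, the losses in Table 1 are regular. Undefined values may be set to any number in $[0,1]$.*

*Table 1. Regular losses. Here $\rho_a=u_a/p_a$ is the recall of class $a$.*

| Loss | Classes | $\Phi$ |
|---|---|---|
| Jaccard | 2 | $1-u_1/(v_1+p_1-u_1)$ |
| $F_\beta$ | 2 | $1-(1+\beta^2)u_1/(\beta^2p_1+v_1)$ |
| AUC, as in Natarajan et al. | 2 | $(v_1-u_1)(p_1-u_1)/(p_0p_1)$ |
| AM | $K$ | $1-\frac1K\sum_a\rho_a$ |
| Mean IoU | $K$ | $1-\frac1K\sum_a u_a/(v_a+p_a-u_a)$ |
| Macro-$F_1$ | $K$ | $1-\frac1K\sum_a2u_a/(v_a+p_a)$ |
| G-TP/PR | 2 | $1-u_1/\sqrt{v_1p_1}$ |
| G-Mean | $K$ | $1-(\prod_a\rho_a)^{1/K}$ |
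| H-Mean | $K$ | $1-K/\sum_a\rho_a^{-1}$ |

Binary losses that are linear in $u_1$ need no perturbation, since the method of Dembczyński et al. (2011) applies to them. The cases of interest are Jaccard, G-Mean, H-Mean and the multiclass losses.

## 4. Algorithms

### 4.1. Computing the Optimal Prediction

Given samples $\mathbf y^{(1)},\dots,\mathbf y^{(m)}$ with class frequencies $p^{(1)},\dots,p^{(m)}$, define $z_{ia}\in\mathbb R^{2Km}$ and $\Psi:\mathbb R^{2Km}\to\mathbb R$ by

$$z_{ia}=\frac1{2\sqrt m}\Big(\mathbf 1\{y_i^{(\ell)}=a\}\,e_a,\ e_a\Big)_{\ell=1}^m,\qquad
\Psi(x)=\frac1m\sum_{\ell=1}^m\Phi\Big(\frac{2\sqrt m}{n}\,x_\ell,\ p^{(\ell)}\Big). \tag{2}$$

Here $x_\ell\in\mathbb R^{2K}$ is the $\ell$th block of $x$. The empirical risk of $\mathbf s$ is then $\Psi(\sum_i z_{i,s_i})$.

Algorithm 1 alternates between scoring the items and updating a soft prediction. It adds noise to both steps and halves the temperature in each round.

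**Algorithm 1** Noisy annealing

1. **Input:** vectors $z_{ia}$, function $\Psi$, constant $\gamma$.
2. Set $x\leftarrow\sum_i z_{i1}$ and $J\leftarrow\lceil\log_2n\rceil$.
3. **For** $t=J,J-1,\dots,0$, with $\tau_t=2^t\gamma$:
   - Draw $w\sim N(\nabla\Psi(x),\tau_t^2I)$.
   - For each $i$, set $\pi_{ia}\propto\exp(-\langle w,z_{ia}\rangle/\tau_t)$ with $\sum_a\pi_{ia}=1$, and set $\bar z_i\leftarrow\sum_a\pi_{ia}z_{ia}$.
   - If $t\ge1$, draw independent standard Gaussians $\zeta_{ia}$ and set
   $$x\leftarrow\sum_i\bar z_i+2^{t/2}\sum_{i,a}\sqrt{\pi_{ia}}\,\zeta_{ia}\,(z_{ia}-\bar z_i).$$
4. **Return** $\mathbf s$, with each $s_i$ drawn independently from $\pi_i$.

To minimize the risk, we repeat the algorithm and keep the best output.

### 4.2. Success Probability

The guarantee holds for any smooth function of a sum of vectors, in any dimension.

**Lemma 1.** *Suppose $\|z_{ia}-z_{ib}\|\le1$ for all $i,a,b$, and $\nabla\Psi$ is $\gamma$-Lipschitz. Put $F(\mathbf s)=\Psi(\sum_i z_{i,s_i})$. Suppose $\mathbf s$ and numbers $\mu_{ia}\ge0$ satisfy $F(\mathbf s^{i\to a})-F(\mathbf s)\ge\mu_{ia}-\gamma$ for all $i$ and $a\ne s_i$. Then Algorithm 1 returns $\mathbf s$ with probability at least*

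$$\exp\Big(-\frac12-74\sum_i\sum_{a\ne s_i}\frac\gamma{\gamma+\mu_{ia}}\Big).$$

The proof compares the algorithm with a guided run that knows $\mathbf s$ and shifts each Gaussian toward it. In round $t$, an undecided item costs about $2^{-t}$ in relative entropy. An item with gap $\mu$ stays undecided until $2^t\gamma$ falls below $\mu$, so its total cost is about $\gamma/(\gamma+\mu)$.

## 5. Lower Bounds

We use a standard consequence of the randomized Exponential Time Hypothesis (ETH) and the sparsification lemma (Impagliazzo et al., 2001). For some $c_0>0$, no bounded-error algorithm finds a maximum cut in every $N$-vertex graph in time $O(2^{c_0N})$.

For $K=2$ and $0\le\kappa\le1/8$, let $\chi=2(u_0+u_1)-1$ and

$$\Phi_\kappa=5-3\chi-\chi^2-\kappa(v_1-v_0)^2.$$

These losses are strictly TP monotonic near all feasible triples and are $8\kappa$-concave. After a cutoff, they are $A$-smooth for one absolute constant $A$.

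**Theorem 4.** *Finding an optimal prediction for $\Phi_0$ and a listed distribution is NP-hard. Under randomized ETH, there is $c>0$ such that:*

(a) *For $0<\kappa\le1/8$, no algorithm finds an optimal prediction for $\Phi_\kappa$ and every listed distribution in time $O(|\mathrm{input}|^{c/\kappa})$.*

(b) *For $\Phi_0$, no algorithm finds an optimal prediction for $\mathbb P_\xi$ with probability $2/3$ in time $2^{c/\varepsilon}\mathrm{poly}(n)$, for all $\mathbb P$ and $\varepsilon$.*

By (a), the order $1/\kappa$ of the exponent in Theorem 3 is optimal. These instances have $H=O(\kappa^{-1}\log n)$, so (a) also rules out time $2^{o(H)}\mathrm{poly}(|\mathrm{input}|)$. By (b), the bound $e^{O(\log n/\varepsilon)}$ in the last part of Theorem 2 is optimal up to the factor $\log n$ in the exponent.

## 6. Conclusions

For smooth multivariate losses, the cost of exact prediction under label dependence is controlled by the near ties at the optimum. For regular losses, a fixed amount of random label noise makes that cost polynomial. Strong concavity does the same with no noise.

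The results are theoretical. The constants are large, the algorithm does not certify its answer, and Theorem 2 concerns the perturbed distribution rather than the original one. It remains open whether the degree of the polynomial in Theorem 2 can be made independent of $\varepsilon$.

## A. Appendix A

### A.1. Proof of Lemma 1

Put $x^*=\sum_i z_{i,s_i}$, $w^*=\nabla\Psi(x^*)$ and $g_{ia}=\langle w^*,z_{ia}-z_{i,s_i}\rangle$. Since $\nabla\Psi$ is $\gamma$-Lipschitz,

$$g_{ia}\ge F(\mathbf s^{i\to a})-F(\mathbf s)-\gamma/2\ge\mu_{ia}-3\gamma/2. \tag{3}$$

Let $P$ be the joint law of all the vectors $w$, all the variables $\zeta_{ia}$ and the output. Define a second law $Q$ by three changes to the algorithm.

- In round $t$, draw $w\sim N(w^*,\tau_t^2I)$.
- In round $t\ge1$, give $\zeta_{ia}$ the mean $\nu_{ia}=2^{-t/2}(\mathbf 1\{a=s_i\}-\pi_{ia})/\sqrt{\pi_{ia}}$.
- Output $\mathbf s$.

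Then $Q\ll P$, and the output is always $\mathbf s$ under $Q$. By Jensen's inequality,

$$P(\text{output}=\mathbf s)\ge\mathbf E_Q\big[(dQ/dP)^{-1}\big]\ge e^{-\mathrm{KL}(Q\|P)}.$$

We bound the divergence by the chain rule. For the probabilities $\pi$ of round $t$, let

$$G_t=\sum_i\Big(\frac1{\pi_{i,s_i}}-1\Big)=\sum_i\sum_{a\ne s_i}e^{-\langle w,\,z_{ia}-z_{i,s_i}\rangle/\tau_t}.$$

*The first draw of $w$.* The initial point satisfies $\|x-x^*\|\le n$. This draw contributes at most $\gamma^2n^2/(2\tau_J^2)\le1/2$.

*The draw of $\zeta$ in round $t\ge1$.* We have $\sum_a\nu_{ia}^2=2^{-t}(1/\pi_{i,s_i}-1)$. This draw contributes $2^{-t}G_t/2$.

*The draw of $w$ in round $t-1$.* The means $\nu$ satisfy

$$2^{t/2}\sum_a\sqrt{\pi_{ia}}\,\nu_{ia}(z_{ia}-\bar z_i)=z_{i,s_i}-\bar z_i.$$

So under $Q$, given $\pi$, the updated point $x$ has mean $x^*$. Moreover,

$$\mathbf E_Q\big[\|x-x^*\|^2\mid\pi\big]=2^t\sum_{i,a}\pi_{ia}\|z_{ia}-\bar z_i\|^2\le2^t\sum_{i,a}\pi_{ia}\|z_{ia}-z_{i,s_i}\|^2\le2^tG_t.$$

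In conditional expectation, this draw contributes at most $\gamma^22^tG_t/(2\tau_{t-1}^2)=2\cdot2^{-t}G_t$.

*The output.* It contributes $\sum_i\ln(1/\pi_{i,s_i})\le G_0$.

Adding these terms gives

$$\mathrm{KL}(Q\|P)\le\frac12+\frac52\sum_{t=0}^J2^{-t}\,\mathbf E_QG_t.$$

The Gaussian moment generating function and (3) give

$$\mathbf E_QG_t\le e^{1/2}\sum_i\sum_{a\ne s_i}e^{-g_{ia}/\tau_t}\le e^2\sum_i\sum_{a\ne s_i}e^{-\mu_{ia}/(2^t\gamma)}.$$

For $y\ge0$, let $S(y)=\sum_{t\ge0}2^{-t}e^{-y/2^t}$. Clearly $S(y)\le2$. Applying $ze^{-z}\le2\int_{z/2}^ze^{-x}dx$ at $z=y/2^t$ and summing gives $yS(y)\le2$. Hence $S(y)\le4/(1+y)$. Take $y=\mu_{ia}/\gamma$ and use $10e^2<74$. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

Changing one predicted class moves $(u,v)$ by a vector of squared length at most $3/n^2$. The expected first-order change in the loss is $h_{i,s_i}-h_{ia}$. The Taylor remainder is at most $3A/(2n^2)\le\gamma/2$ in absolute value. This proves Proposition 1.

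Such a change alters the loss by at most $2A/n$. By Hoeffding's inequality, a given empirical gap is below $\Delta_{ia}-\gamma/2$ with probability at most $e^{-m/(2n^2)}$. So with probability at least $1-\delta$, every empirical gap is at least

$$\Delta_{ia}-\gamma/2\ge\Delta_{ia}^+-\gamma.$$

In (2), $\|z_{ia}-z_{ib}\|^2\le3/4$. The Hessian of $\Psi$ is block diagonal, with norm at most $4A/n^2=\gamma$. Lemma 1 with $\mu_{ia}=\Delta_{ia}^+$ gives the probability bound. Each $z_{ia}$ has $O(m)$ nonzero entries, so a round costs $O(Kmn)$ operations. ∎

### A.3. Proof of Theorem 2

Write $R(\mathbf s,\xi)$ for the risk under $\mathbb P_\xi$. Constants may depend on the loss, $K$ and $\varepsilon$, but not on $n$ or $\mathbb P$. We display factors of $\varepsilon$ for the sake of the theorem's last assertion.

**Step 1: The effect of the perturbation.** Multiplying $\Phi$ by a cutoff gives an $A$-smooth function $\tilde\Phi$ that equals $\Phi$ on a compact neighborhood $\mathcal N$ of $\mathcal C$. We choose $\mathcal N$ so that $\partial_{u_a}\Phi$ is negative on it for all $a$. Let $\mathcal S$ be the set of predictions within Hamming distance $\sqrt n$ of a prediction with $v\in\mathcal V$.

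Fix $\mathbf s\in\mathcal S$ and $\xi\in\Xi^n$, and let $X$ be the triple of $\mathbf s$ and $\mathbf Y\sim\mathbb P_\xi$. Given the unperturbed labels, the perturbed labels are independent, and each takes every class with probability at least $\varepsilon/(2K)$. The conditional mean of $X$ is therefore within $o(1)$ of $\mathcal C$. By Hoeffding's inequality, a ball of fixed positive radius around $X$ lies in $\mathcal N$, except with probability $e^{-\Omega(n)}$.

Both losses are bounded. So on $\mathcal S$, their risks differ by $e^{-\Omega(n)}$. In particular, mixed second differences of $R$ in two entries of $\mathbf s$ are $O(n^{-2})$ within $\mathcal S$.

Define

$$\lambda_a(\mathbf s,\xi)=-\mathbf E\,\partial_{u_a}\tilde\Phi(X),\qquad \beta_{ab}(\mathbf s,\xi)=\mathbf E\,(\partial_{p_a}-\partial_{p_b})\tilde\Phi(X).$$

After enlarging $A$, we have $1/A\le\lambda_a\le A$ and $|\beta_{ab}|\le2A$ on $\mathcal S$ for large $n$. Changing $q$ entries of $\mathbf s$ or $\xi$ changes these quantities by $O(q/n)$, since the triples can be coupled to differ by $O(q/n)$.

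The risk is affine in $\xi_i$. Its derivative as $\xi_i$ moves in direction $e_a-e_b$ is $\varepsilon\,\mathbf E[L(\mathbf s,\mathbf Y^{i\to a})-L(\mathbf s,\mathbf Y^{i\to b})]$. Expanding around $X$ shows that this derivative equals

$$\frac\varepsilon n\Big(\beta_{ab}-\lambda_a\mathbf 1\{s_i=a\}+\lambda_b\mathbf 1\{s_i=b\}+O(1/n)\Big). \tag{4}$$

**Step 2: Many near ties are unlikely.** Fix $a\ne b$, a number $t\ge0$ and a set $T$ of $q$ items, where $1\le q\le\sqrt n$. Let $E_T$ be the event that some optimal $\mathbf s$ has $s_i=a$ and $\Delta_{ib}(\mathbf s)\le t$ for every $i\in T$. We claim that, for a constant $C_1\ge1$,

$$\Pr_\xi(E_T)\le\big(C_1n(t+q/n^2)/\varepsilon\big)^q. \tag{5}$$

For $i\in T$, write $\xi_i=\xi_i^\perp+\theta_i(e_a-e_b)$ with $\xi_i^\perp\perp e_a-e_b$. Fix everything except $\theta=(\theta_i)_{i\in T}$, which ranges over a box. Fix also a reference point $\theta^0$ in the box. Split $[-3A,3A]$ into $O(1)$ intervals of length at most $1/A$. The *type* of $\mathbf s\in\mathcal S$ is the interval containing $\beta_{ab}-\lambda_a$, evaluated at $(\mathbf s,\theta^0)$.

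Suppose $\theta$ and $\theta'$ lie in $E_T$, with witnesses $\mathbf s$ and $\mathbf s'$ of the same type. Modify the witnesses on $T$ by setting

$$(\bar s_i,\bar s_i')=\begin{cases}(a,b)&\text{if }\theta_i'>\theta_i,\\(b,a)&\text{otherwise,}\end{cases}$$

and leaving all other entries unchanged. Both modified predictions lie in $\mathcal S$. Put $f=R(\bar{\mathbf s}',\cdot)-R(\bar{\mathbf s},\cdot)$.

If $\theta'_i>\theta_i$, then (4) and the equality of types give, throughout the box,

$$\frac{\partial f}{\partial\theta_i}\ge\frac\varepsilon n\Big(\frac2A-\frac1A-O(q/n)\Big)\ge\frac\varepsilon{2An}.$$

Otherwise, symmetrically, $\partial f/\partial\theta_i\le-\varepsilon/(2An)$. Integrating along the segment from $\theta$ to $\theta'$ gives

$$f(\theta')-f(\theta)\ge\frac{\varepsilon}{2An}\|\theta'-\theta\|_1.$$

On the other hand, each modified prediction differs from its witness by at most $q$ changes, each with gap at most $t$. By the bound on second differences, there is $D=qt+O(q^2/n^2)$ such that

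$$R(\bar{\mathbf s},\theta)\le R(\mathbf s,\theta)+D,\qquad R(\bar{\mathbf s}',\theta')\le R(\mathbf s',\theta')+D.$$

The witnesses are optimal, so $f(\theta)\ge-D$ and $f(\theta')\le D$. Therefore $\|\theta'-\theta\|_1\le4AnD/\varepsilon$.

For each type, the corresponding part of $E_T$ thus lies in an $\ell_1$ ball of volume

$$\frac{(8AnD/\varepsilon)^q}{q!}\le\Big(\frac{8eAnD}{\varepsilon q}\Big)^q.$$

Each $\xi_i$ has bounded density, and each $\xi_i^\perp$ ranges over a bounded set. Summing over types and applying Fubini's theorem proves (5).

Now let $\mathbf s^*$ be the lexicographically first optimal prediction, and let

$$N_t^{ab}=\#\{i:s_i^*=a,\ \Delta_{ib}(\mathbf s^*)\le t\}.$$

Summing (5) over $T$ gives

$$\mathbf E\binom{N_t^{ab}}q\le\frac{\big(C_1(n^2t+q)/\varepsilon\big)^q}{q!}.$$

Put $M=2eC_1(n^2t+q)/\varepsilon$, so that $M\ge2q$. If $N_t^{ab}\ge M$, the binomial coefficient is at least $(M/2)^q/q!$. By Markov's inequality, $\Pr(N_t^{ab}\ge M)\le e^{-q}$.

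Apply this with $q=\lceil(r+1)\ln n\rceil$, to all pairs $a\ne b$ and all $t_j=2^j\gamma$ with $0\le j\le J$. Gaps larger than $t_J$ contribute at most $K$ to $H$ in total. So, except with probability $O(n^{-r-1}\log n)$,

$$H(\mathbf s^*)\le K+2\sum_{a\ne b}\sum_{j=0}^J2^{-j}N_{t_j}^{ab}\le\frac{C_2\,r\ln n}{\varepsilon}. \tag{6}$$

**Step 3: The optimum is isolated.** Put $\eta=\varepsilon n^{-r-4}$. Suppose that $\mathbf s\ne\mathbf s^*$ has risk within $\eta$ of the optimum, and that $\mathbf s$ and $\mathbf s^*$ are not both constant. Then there are distinct items $i,j$ such that

$$(s_i^*,s_i)=(a,b)\ \text{ with }a\ne b,\qquad (s_j^*,s_j)=(a',b')\ne(a,b).$$

Fix these items and classes. Among predictions with $v\in\mathcal V$, let $V(\xi)$ be the least risk with entries $(a,a')$ at $(i,j)$. Let $V'(\xi)$ be the least risk with entries $(b,b')$ there. By property 1 of regularity, the event under consideration implies $|V'-V|\le\eta$.

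Move $\xi_i$ in direction $e_a-e_b$ and $\xi_j$ in the opposite direction, at unit speed. The terms $\beta_{ab}$ in (4) cancel. Every risk in the first family has derivative at most

$$\tfrac\varepsilon n\big(-\mathbf 1\{a'\ne a\}/A+O(1/n)\big),$$

and every risk in the second has derivative at least

$$\tfrac\varepsilon n\big(\mathbf 1\{b'\ne b\}/A-O(1/n)\big).$$

At least one indicator equals one. Hence $V'-V$ increases at rate at least $\varepsilon/(2An)$, and Fubini's theorem gives $\Pr(|V'-V|\le\eta)=O(n\eta/\varepsilon)$. A union bound over items and classes shows that such an $\mathbf s$ exists with probability $O(n^{-r-1})$.

**Step 4: The algorithm.** Draw $m=\lceil n^{2r+10}/\varepsilon^2\rceil$ samples. Run Algorithm 1 for $\tilde\Phi$ independently

$$\big\lceil n\exp(\tfrac12+148\,C_2\,r\ln n/\varepsilon)\big\rceil$$

times. Return the candidate with the least empirical risk under $\Phi$. This takes $n^{O(r/\varepsilon)}$ operations.

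By Step 1, the gaps of $\mathbf s^*$ under $\tilde\Phi$ differ from those under $\Phi$ by at most $\gamma/2$. They are therefore at least $-\gamma/2$, and the near-tie count under $\tilde\Phi$ is at most $2H(\mathbf s^*)$. On the event (6), Theorem 1 with $\delta=n^{-r-1}$ shows that $\mathbf s^*$ is a candidate, except with probability $n^{-r-1}+e^{-n}$.

By Hoeffding's inequality, all $K^n$ empirical risks are within $\eta/2$ of the true risks, except with probability $O(n^{-r-1})$. The output then has risk within $\eta$ of the optimum. By Step 3, either it equals $\mathbf s^*$ or both are constant. The failure probabilities sum to at most $n^{-r}$ for large $n$.

Finally, suppose $\Phi$ is $C^2$ and strictly TP monotonic near all feasible triples. Take $\mathcal V$ to be the whole simplex and $\mathcal N$ to be a neighborhood of all feasible triples. Step 1 then has no exceptional event, and no constant above depends on $\varepsilon$. ∎

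### A.4. Proof of Theorem 3

Let $\mathbf s$ be optimal and fix $a\ne b$. For items with $s_i=a$, put $g_i=h_{ia}-h_{ib}$. Let $T$ consist of $j$ such items with the smallest values of $g_i$.

Moving all of $T$ to class $b$ changes $(u,v)$ by $j/n$ times a direction of the form (1), along a segment of feasible triples. Optimality and Taylor's theorem give

$$0\le R(\mathbf s^{T\to b})-R(\mathbf s)\le\sum_{i\in T}g_i-\frac{\kappa j^2}{2n^2}.$$

So the $j$th smallest $g_i$ is at least $\kappa j/(2n^2)$. By Proposition 1, $\gamma+\Delta_{ib}\ge g_i$. The corresponding term of $H$ is therefore at most $8A/(\kappa j)$. Summing over $j$, $a$ and $b$ proves the bound on $H$.

For a listed distribution, we can draw samples and evaluate each candidate's risk exactly. Repeating Algorithm 1 and applying Theorem 1 gives the running time. ∎

### A.5. Proof of Proposition 2

On $\mathcal C$ we have $p_a\ge\varepsilon/(2K)$ and $u_a\ge\varepsilon v_a/(2K)$.

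For the first six losses, take $\mathcal V$ to be the whole simplex. Their denominators are positive on $\mathcal C$, so they are $C^2$ nearby. Differentiation gives strict TP monotonicity, using the substitution of Section 2 for the binary losses. For AUC, the derivative in $u_1$ is $-(v_1+p_1-2u_1)/(p_0p_1)$, and the error rate $v_1+p_1-2u_1$ is at least $\varepsilon/4$ on $\mathcal C$.

For the last three losses, call every class *relevant*, except that only class $1$ is relevant for G-TP/PR. With probability $1-e^{-\Omega(n)}$, all $p_a$ are at least $\varepsilon/(4K)$. On this event, every relevant class satisfies

$$1-\Phi\le K\rho_a^{1/K}\le K(4Kv_a/\varepsilon)^{1/K}.$$

On the same event, a uniformly random prediction has, with probability $1-o(1)$, recalls $1/K+o(1)$ and precisions $p_a+o(1)$. Its expected value of $1-\Phi$ is thus at least a positive constant depending only on $K$ and $\varepsilon$.

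Hence, for a small enough constant $\delta>0$, property 1 holds with $\mathcal V=\{v:v_a\ge\delta\text{ for all relevant }a\}$. On the resulting set $\mathcal C$, the relevant $u_a$, $v_a$ and $p_a$ are bounded away from zero, and property 2 follows by differentiation. ∎

## B. Appendix B

Identify the two classes with $\pm1$. Then $\chi=\langle\mathbf s,\mathbf y\rangle/n$ and $v_1-v_0=\langle\mathbf s,\mathbf 1\rangle/n$.

Both reductions start from a graph with $N$ vertices and $M\ge1$ edges, together with edge weights $\omega_{kl}\ge0$ of sum at most one. Draw pairwise independent uniform signs $\sigma_1,\dots,\sigma_N$ from the standard sample space of size at most $2N$. Then select at most one edge, choosing $\{k,l\}$ with probability $\omega_{kl}$, and overwrite $\sigma_l$ by $-\sigma_k$. This distribution has $O(N^3)$ support points. It satisfies $\mathbf E\sigma_k=0$, and $\mathbf E\sigma_k\sigma_l=-\omega_{kl}$ on edges. All other pairs are uncorrelated.

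### B.1. Proof of Theorem 4(a) and NP-hardness

Let $B=\lfloor1/(8\kappa)\rfloor\ge1/(16\kappa)$. Give vertex $k$ a size $n_k\in\{1,2,4,\dots,2^{\lceil N/B\rceil-1}\}$, using each size at most $B$ times. Create two blocks of $n_k$ items, with labels $\sigma_k$ and $-\sigma_k$ respectively. Then $n\le2B\,2^{\lceil N/B\rceil}$. Put $\omega_{kl}=1/(16Mn_kn_l)$.

Minimizing the risk is the same as maximizing

$$G=\tfrac14\big(\mathbf E\langle\mathbf s,\mathbf Y\rangle^2+\kappa\langle\mathbf s,\mathbf 1\rangle^2\big).$$

This function is strictly convex in the sum of $\mathbf s$ over any one block. So every optimal prediction is constant on blocks. For such a prediction, let $x_k\in\{0,\pm1\}$ be half the difference between its values on the two blocks of $k$. Let $Z=\{k:x_k=0\}$. Then

$$G=\sum_{k\notin Z}n_k^2-\frac1{8M}\sum_{\text{edges}}x_kx_l+\kappa\Big(\sum_{k\in Z}\pm n_k\Big)^2.$$

The sizes not exceeding $n_k$ sum to at most $2Bn_k$. Hence

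$$\kappa\Big(\sum_{k\in Z}n_k\Big)^2\le4\kappa B\sum_{k\in Z}n_k^2\le\frac12\sum_{k\in Z}n_k^2.$$

A nonempty $Z$ therefore loses at least $1/2$, while the edge term lies in $[-1/8,1/8]$. Every optimum has $Z=\emptyset$, and its signs $x_k$ form a maximum cut.

The input has size $2^{N/B}\mathrm{poly}(N)$. An algorithm as in (a) would find maximum cuts in time $2^{16cN}\mathrm{poly}(N)$, which is impossible for $c<c_0/16$. For $\kappa=0$, taking every $n_k=1$ gives a polynomial reduction and proves NP-hardness. ∎

### B.2. Proof of Theorem 4(b)

Give vertex $k$ one block of $N^9$ items with label $\sigma_k$, so that $n=N^{10}$. Put $\omega_{kl}=1/(4N^2)$ and $\varepsilon=1/(16N)$.

Let $\bar\xi_i$ be the mean of a sign drawn from $\xi_i$. These means are independent and uniform on $[-1/2,1/2]$. With probability $1-o(1)$, their average over every block is at most $N^{-4}$ in absolute value. Assume this event.

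For a prediction $\mathbf s$, let $x_k$ be its average over block $k$. Let $\bar x_k$ be the sign of $x_k$, with ties broken arbitrarily, and put $d=\sum_k(1-|x_k|)$. Define

$$\bar\chi=\frac\varepsilon n\sum_is_i\bar\xi_i,\qquad Q(x)=\sum_kx_k^2-\frac1{2N^2}\sum_{\text{edges}}x_kx_l.$$

The perturbed labels are independent given $\sigma$, so

$$5-R(\mathbf s)=3\bar\chi+\bar\chi^2+\frac{(1-\varepsilon)^2}{N^2}Q(x)+e(\mathbf s),\qquad0\le e(\mathbf s)\le\frac1n.$$

Rounding $x$ to $\bar x$ increases $\sum_kx_k^2$ by at least $d$, and changes the sum over edges by at most $Nd$. Thus $Q(x)\le Q(\bar x)-d/2$. Also $|\bar\chi|\le\varepsilon(d/(2N)+N^{-4})$, so

$$|3\bar\chi+\bar\chi^2|\le\frac d{8N^2}+\frac1{4N^5}.$$

Since $(1-\varepsilon)^2\ge1/2$, every prediction satisfies

$$5-R(\mathbf s)\le\frac{(1-\varepsilon)^2}{N^2}Q(\bar x)+N^{-5}.$$

A prediction that is constant on blocks has $d=0$, so it satisfies the reverse inequality with $-N^{-5}$ in place of $+N^{-5}$.

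Each additional cut edge increases $Q(\bar x)$ by $N^{-2}$, and hence the leading term by at least $N^{-4}/2$. For large $N$, the block signs of any optimal prediction therefore form a maximum cut. The same holds for any prediction within $1/n$ of optimal, so drawing $\xi$ to polynomially many bits is enough.

An algorithm as in (b), repeated a constant number of times, would find maximum cuts in time $2^{16cN}\mathrm{poly}(N)$. This is again impossible for $c<c_0/16$. ∎
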